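# A short proof of the normal limit of a randomization distribution in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu proved that the sign-flip randomization distribution of the Chen–Qin statistic is asymptotically standard normal. They assume a Bai–Saranadasa model in which the largest eigenvalue of the covariance matrix and the squared length of the mean are negligible relative to the Frobenius norm of that matrix. We give a short, self-contained proof under the same assumptions. The difference of two independent randomizations is conditionally a linear sum of signs, and one second moment calculation shows that it is asymptotically normal. Cramér's decomposition theorem, whose needed case we prove in a few lines, then gives the limit of a single randomization. No martingale limit theorem, Stein equation or Gaussian replacement is used, and the random normalizer needs no separate analysis.

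*Keywords:* Randomization test, High dimension, Symmetrization, Cramér's decomposition theorem

## 1. Introduction

Suppose that we observe independent and identically distributed (iid) vectors $X_1,\ldots,X_n$ in $\mathbb R^p$, with mean $\mu$ and covariance matrix $\Sigma$, and wish to test

$$H_0:\mu=0_p\quad\text{versus}\quad H_1:\mu\neq 0_p. \tag{1}$$

For $p\ge n$ the sample covariance matrix has no inverse. Bai and Saranadasa (1996) and Chen and Qin (2010) therefore built their tests on Euclidean inner products. For hypothesis (1), this leads to the statistic

$$T(X_1,\ldots,X_n)=\sum_{j<i}X_i^TX_j. \tag{2}$$

Wang and Xu (n.d.), called WX below, calibrated (2) by flipping the signs of the observations at random. See also Wang and Xu (2019). The main result of WX, their Theorem 3, says that the standardized randomization distribution tends to $N(0,1)$ under the moment, eigenvalue and mean conditions (4), (5), (6) and (9) below. The data need not be symmetric.

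The proof of WX has three parts. The first derives a central limit theorem (CLT) for quadratic forms in random signs from the martingale CLT (their Proposition 1). The second shows that the random normalizer is ratio consistent (their Lemma 5). The third bounds three fourth order sums of inner products (their Lemma 6). The last two parts rest on three further moment lemmas.

Other tools for quadratic forms are available. De Jong (1987) proved a general CLT. Chatterjee (2008, Proposition 3.1) and Nourdin et al. (2010) obtained error bounds by Stein's method. Wang and Xu (2022) used the Lindeberg principle in a two sample problem with arbitrary covariances. For related statistics, Zhao and Feng (2026) and Zhao et al. (2026) replaced the signs by Gaussian variables and diagonalized the resulting form. Applied conditionally on the data, these tools can replace the first part of the proof of WX, but the random coefficient matrix and the normalizer must still be controlled.

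In this paper, we prove the theorem of WX, under its original assumptions, by a reduction to a linear sum. Randomize the data twice and subtract the two values of (2). The only terms that survive pair an observation whose two signs differ with one whose two signs agree. Given the second group, the difference is a sum of iid terms over the first. A second moment bound shows that it is asymptotically normal, and the same bound controls the normalizer. The theorem of Cramér (1936) then transfers normality from the difference to each of its two terms.

The ingredients are classical. The use of two independent randomizations goes back to Hoeffding (1952). Linearizing a quadratic polynomial by taking a difference is Weyl's device. It underlies the symmetrization inequality of Götze (1979), and Ivanov et al. (2023) use it for polynomials on the discrete cube. Random splitting of the index set is standard in decoupling; see, for example, Rudelson and Vershynin (2013). In those works, differencing and splitting supply upper bounds. To our knowledge, the exact identity has not previously been combined with Cramér's theorem to obtain the limit law.

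Section 2 defines the test and Section 3 states the results. Section 4 contains closing comments. The proofs are in the Appendix.

## 2. Randomization Test

Let $\epsilon_1,\ldots,\epsilon_n$ be Rademacher variables, that is, independent signs uniform on $\{-1,1\}$, drawn independently of the data. Put

$$N=\frac{n(n-1)}2,\qquad D_n=\Big(\sum_{j<i}(X_i^TX_j)^2\Big)^{1/2}.$$

Given the data, $T(\epsilon_1X_1,\ldots,\epsilon_nX_n)$ has mean $0$ and variance $D_n^2$. The randomization distribution is the conditional law

$$F_n^*=\mathcal L\Big(\frac{T(\epsilon_1X_1,\ldots,\epsilon_nX_n)}{D_n}\,\Big|\,X_1,\ldots,X_n\Big), \tag{3}$$

where the ratio is read as $0$ if $D_n=0$. Fix $\alpha\in(0,1)$ and let $\xi_\alpha^*$ be the $1-\alpha$ quantile of (3). The test rejects $H_0$ if $T(X_1,\ldots,X_n)>D_n\xi_\alpha^*$.

## 3. Asymptotic properties

We keep the setting of WX. Limits are taken as $n\to\infty$, and the dimension and the law of the data may vary with $n$. The observations have the form

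$$X_i=\mu+\Gamma Z_i,\qquad i=1,\ldots,n. \tag{4}$$

Here $\Gamma$ is $p\times m$ with $\Gamma\Gamma^T=\Sigma$, and the vectors $Z_i=(z_{i1},\ldots,z_{im})^T$ are iid with mean zero and identity covariance matrix. For a finite constant $\Delta$, their coordinates satisfy

$$\mathrm Ez_{ij}^4=3+\Delta,\qquad \mathrm E\prod_{r=1}^q z_{il_r}^{\alpha_r}=\prod_{r=1}^q\mathrm Ez_{il_r}^{\alpha_r}, \tag{5}$$

whenever $l_1,\ldots,l_q$ are distinct and $\alpha_1+\cdots+\alpha_q\le8$. The covariance matrix satisfies

$$\frac{\lambda_{\max}(\Sigma)}{\sqrt{\mathrm{tr}\,\Sigma^2}}\to0. \tag{6}$$

We first recall the limit of the statistic itself, which is needed only for Corollary 2. Suppose that (4), (5) and (6) hold and that

$$\mu^T\Sigma\mu=o(n^{-1}\mathrm{tr}\,\Sigma^2). \tag{7}$$

Then the CLT of Chen and Qin (2010), in the one sample form quoted as Theorem 1 of WX, states that

$$\frac{T(X_1,\ldots,X_n)-N\mu^T\mu}{\sqrt{N\,\mathrm{tr}\,\Sigma^2}}\xrightarrow{\mathcal L}N(0,1). \tag{8}$$

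We now turn to the randomization distribution. Let $\rho$ denote the Lévy metric, which metrizes weak convergence on $\mathbb R$. The first assertion of the following theorem is Theorem 3 of WX.

**Theorem 1.** *Suppose that* (4), (5) *and* (6) *hold and that*

$$\mu^T\mu=o\big(\sqrt{\mathrm{tr}\,\Sigma^2}\big). \tag{9}$$

*Then*

$$\rho\big(F_n^*,N(0,1)\big)\xrightarrow{P}0.$$

*Moreover, $D_n^2/(N\,\mathrm{tr}\,\Sigma^2)\xrightarrow{P}1$.*

The critical value and the local power follow as in WX. Write $\Phi$ for the standard normal distribution function.

**Corollary 1.** *The assumptions of Theorem 1 imply $\xi_\alpha^*\xrightarrow{P}\Phi^{-1}(1-\alpha)$.*

**Corollary 2.** *If* (7) *holds in addition to the assumptions of Theorem 1, then*

$$\Pr\big(T(X_1,\ldots,X_n)>D_n\xi_\alpha^*\big)=\Phi\Big(-\Phi^{-1}(1-\alpha)+\frac{\sqrt N\,\mu^T\mu}{\sqrt{\mathrm{tr}\,\Sigma^2}}\Big)+o(1).$$

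*In particular, under* (4), (5), (6) *and $H_0$, the rejection probability tends to $\alpha$.*

**Remark 1.** Let $M=\mathrm EX_1X_1^T$. Besides the iid assumption, the proof of the first assertion of Theorem 1 uses only two properties of the data. One is $\mathrm{tr}\,M^4/(\mathrm{tr}\,M^2)^2\to0$. The other is $\mathrm E(u^TX_1)^4\le K(u^TMu)^2$ for all $u$, with a constant $K$. A moment condition of this kind appears as Assumption 2 of Wang and Xu (2022).

## 4. Concluding Remarks

The proof below shortens each part of the original argument. The martingale CLT and the verification of its conditions are replaced by a product of cosines and Lemma 1. The moment estimates reduce to (13) and (14), because subtracting a second randomization makes the summands conditionally independent. The variance calculation for the normalizer disappears: by (11), the squared normalizer is a multiple of the conditional mean of a variable that has already been shown to concentrate.

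The argument gives no rate of convergence, which Stein's method does. It is also tied to the normal limit, so it does not address the chi-squared type limit that WX obtain when $\mu^T\mu/\sqrt{\mathrm{tr}\,\Sigma^2}\to\infty$.

## 5. Appendix

**The difference of two Rademacher quadratic forms.** Let $a_{ij}=a_{ji}$, $i\ne j$, be nonrandom numbers, possibly depending on $n$, and put

$$W=\sum_{j<i}a_{ij}\epsilon_i\epsilon_j,\qquad \sigma^2=\mathrm EW^2=\sum_{j<i}a_{ij}^2.$$

Let $W'$ be the same form in an independent copy $\epsilon'$ of $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$. Let $I=\{i:\epsilon_i\ne\epsilon_i'\}$ and let $J$ be its complement. Given $\epsilon$, the set $I$ is uniformly distributed, so $I$ is independent of $\epsilon$.

The difference $\epsilon_i\epsilon_j-\epsilon_i'\epsilon_j'$ equals $2\epsilon_i\epsilon_j$ if exactly one of $i,j$ lies in $I$, and vanishes otherwise. Hence

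$$W-W'=\sum_{i\in I}b_i\epsilon_i,\qquad b_i=2\sum_{j\in J}a_{ij}\epsilon_j. \tag{10}$$

Given $I$ and $(\epsilon_j)_{j\in J}$, the $b_i$ are constants and $(\epsilon_i)_{i\in I}$ are still independent Rademacher variables. Put

$$V=\sum_{i\in I}b_i^2,\qquad L=\sum_{i\in I}b_i^4.$$

Taking second moments in (10) gives

$$\mathrm EV=2\sigma^2. \tag{11}$$

**Proposition 1.** *If $\mathrm E(|V-2|+L)\to0$ along a sequence of values of $n$, then along that sequence $\sigma\to1$ and $W/\sigma\xrightarrow{\mathcal L}N(0,1)$.*

*Proof.* By (11), $\sigma\to1$. By (10), the characteristic function of $W-W'$ is $\mathrm E\prod_{i\in I}\cos(tb_i)$. Both $\cos x$ and $e^{-x^2/2}$ lie between $1-x^2/2$ and $1-x^2/2+x^4/8$, and both have modulus at most one. Therefore

$$\Big|\prod_{i\in I}\cos(tb_i)-e^{-t^2}\Big|\le\frac{t^4}{8}L+\big|e^{-t^2V/2}-e^{-t^2}\big|\le\frac{t^4}{8}L+\frac{t^2}{2}|V-2|.$$

Thus $W-W'\xrightarrow{\mathcal L}N(0,2)$.

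Since $\mathrm EW^2$ is bounded, the variables $W$ are tight and uniformly integrable. Any subsequential limit $Y$ therefore has mean zero, and $Y-Y'\sim N(0,2)$ for an independent copy $Y'$. Lemma 1 below gives $Y\sim N(0,1)$. Hence $W$, and so $W/\sigma$, converges in law to $N(0,1)$. $\square$

The next lemma is a special case of the theorem of Cramér (1936); see Feller (1971, Section XV.8). We include the classical argument for completeness.

**Lemma 1.** *Let $Y,Y'$ be iid with mean zero. If $Y-Y'\sim N(0,2)$, then $Y\sim N(0,1)$.*

*Proof.* Let $f(z)=\mathrm Ee^{zY}$. For real $x$ we have $f(x)f(-x)=e^{x^2}$, and $f(-x)\ge1$ by Jensen's inequality. Hence $f$ is entire, $|f(z)|\le e^{|z|^2}$, and $f(z)f(-z)=e^{z^2}$ on $\mathbb C$. In particular $f$ has no zeros, so $f=e^g$ for an entire function $g(z)=\sum_{k\ge1}c_kz^k$.

The function $\theta\mapsto r^2-\mathrm{Re}\,g(re^{\mathrm i\theta})$ is nonnegative and has mean $r^2$. For $k\ge1$, its $k$th Fourier coefficient is $-c_kr^k/2$, so $|c_k|r^k\le2r^2$. Letting $r\to\infty$ gives $c_k=0$ for $k\ge3$. Finally, $c_1=\mathrm EY=0$, and $f(z)f(-z)=e^{z^2}$ forces $c_2=1/2$. $\square$

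From now on, $M=\mathrm EX_1X_1^T=\Sigma+\mu\mu^T$ and $K=8(3+|\Delta|)$.

**Lemma 2.** *If* (4) *and* (5) *hold, then for every $u\in\mathbb R^p$,*

$$\mathrm E(u^TX_1)^4\le K(u^TMu)^2,\qquad \mathrm E(X_1^TMX_1)^2\le K(\mathrm{tr}\,M^2)^2.$$

*Proof.* With $c=\Gamma^Tu$, condition (5) gives

$$\mathrm E(c^TZ_1)^4=3\|c\|^4+\Delta\sum_jc_j^4\le(3+|\Delta|)(u^T\Sigma u)^2.$$

The first bound follows from $(u^TX_1)^4\le8(u^T\mu)^4+8(c^TZ_1)^4$ and $u^TMu=(u^T\mu)^2+u^T\Sigma u$.

For the second, write $X_1^TMX_1=\sum_r\lambda_r(e_r^TX_1)^2$, where the $e_r$ form an orthonormal eigenbasis of $M$ with eigenvalues $\lambda_r$. By the first bound, the $r$th term has $L^2$ norm at most $\sqrt K\lambda_r^2$. Now apply the triangle inequality. $\square$

**Proof of Theorem 1.** Since $\mathrm{tr}\,M^2\ge\mathrm{tr}\,\Sigma^2$, conditions (6) and (9) give

$$\delta:=\frac{\mathrm{tr}\,M^4}{(\mathrm{tr}\,M^2)^2}\le\frac{\lambda_{\max}^2(M)}{\mathrm{tr}\,M^2}\le\frac{(\lambda_{\max}(\Sigma)+\mu^T\mu)^2}{\mathrm{tr}\,\Sigma^2}\to0.$$

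Rescaling the data changes neither the assumptions nor the conclusions, so we take $\mathrm{tr}\,M^2=1$. Then

$$\mathrm E(X_1^TX_2)^2=\mathrm EX_1^TMX_1=1,\qquad \mathrm E(X_1^TMX_2)^2=\delta. \tag{12}$$

Use the construction (10) with $a_{ij}=X_i^TX_j/\sqrt N$ and with $\epsilon,\epsilon'$ independent of the data. Then $\sigma^2=D_n^2/N$, the conditional law of $W/\sigma$ given the data is $F_n^*$, and

$$b_i=\frac{2X_i^TS}{\sqrt N},\qquad S=\sum_{j\in J}\epsilon_jX_j.$$

Expectations now include the data. By (11) and (12), $\mathrm EV=2$.

Write $\mathrm E_I$ for expectation given $I$, and put $k=|I|$, $l=n-k$ and $Q=S^TMS$. Averaging first over the signs, and then using (12) and Lemma 2, we get

$$\begin{aligned}\mathrm E_IQ^2&=\mathrm E_I\Big(\sum_{j\in J}X_j^TMX_j\Big)^2+2l(l-1)\delta\\&\le lK+l^2+2l^2\delta\le(1+2\delta)\,l(l+K).\end{aligned} \tag{13}$$

Given $I$, the vector $S$ is independent of $(X_i)_{i\in I}$. So, given $I$ and $S$, the $b_i$ are iid with second moment $4Q/N$ and, by Lemma 2, fourth moment at most $K(4Q/N)^2$. Hence

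$$\mathrm E_IL\le\frac{16kK}{N^2}\,\mathrm E_IQ^2,\qquad \mathrm E_IV^2\le\frac{16k(k+K)}{N^2}\,\mathrm E_IQ^2. \tag{14}$$

As $k,l\le n$, (13) and (14) give $\mathrm EL=O(1/n)$. The arithmetic–geometric mean inequality gives $16k(k+K)l(l+K)\le(n+K)^4$, and therefore

$$\mathrm E(V-2)^2=\mathrm EV^2-4\le(1+2\delta)\frac{(n+K)^4}{N^2}-4\to0.$$

Thus $R_n=\mathrm E(|V-2|+L\mid X_1,\ldots,X_n)$ tends to zero in mean. With all samples placed on one probability space, every subsequence has a further subsequence along which $R_n\to0$ almost surely. Along it, Proposition 1 applies to almost every realization of the data. This proves that $\rho(F_n^*,N(0,1))\xrightarrow{P}0$ and $D_n^2/N\xrightarrow{P}1$.

The last assertion follows because $\sqrt{\mathrm{tr}\,\Sigma^2}\le1\le\sqrt{\mathrm{tr}\,\Sigma^2}+\mu^T\mu$, so that $\mathrm{tr}\,\Sigma^2\to1$ by (9). $\square$

**Proof of Corollaries 1 and 2.** If $\rho(F_n^*,N(0,1))<\eta<\min(\alpha,1-\alpha)$, then

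$$\Phi^{-1}(1-\alpha-\eta)-\eta\le\xi_\alpha^*\le\Phi^{-1}(1-\alpha+\eta)+\eta.$$

Since $\eta$ can be arbitrarily small, Theorem 1 gives Corollary 1. Next, the test rejects exactly when

$$\frac{T(X_1,\ldots,X_n)-N\mu^T\mu-D_n\xi_\alpha^*}{\sqrt{N\,\mathrm{tr}\,\Sigma^2}}>-\frac{\sqrt N\,\mu^T\mu}{\sqrt{\mathrm{tr}\,\Sigma^2}}.$$

By (8), Theorem 1 and Corollary 1, the left side converges in law to $N(-\Phi^{-1}(1-\alpha),1)$. The limit is continuous, so the distribution functions converge uniformly. This gives Corollary 2. $\square$

## References

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Chatterjee, S., 2008. A new method of normal approximation. Annals of Probability 36, 1584–1610.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics 38, 808–835.

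Cramér, H., 1936. Über eine Eigenschaft der normalen Verteilungsfunktion. Mathematische Zeitschrift 41, 405–414.

de Jong, P., 1987. A central limit theorem for generalized quadratic forms. Probability Theory and Related Fields 75, 261–277.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II. 2nd ed., Wiley, New York.

Götze, F., 1979. Asymptotic expansions for bivariate von Mises functionals. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 50, 333–355.

Hoeffding, W., 1952. The large-sample power of tests based on permutations of observations. Annals of Mathematical Statistics 23, 169–192.

Ivanov, P., Pavlovic, L., Viola, E., 2023. On correlation bounds against polynomials. arXiv:2311.09370.

Nourdin, I., Peccati, G., Reinert, G., 2010. Stein's method and stochastic analysis of Rademacher functionals. Electronic Journal of Probability 15, 1703–1742.

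Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-gaussian concentration. Electronic Communications in Probability 18, no. 82.

Wang, R., Xu, W., 2022. An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109, 1117–1132.

Wang, R., Xu, X., n.d. A randomization test for mean vector in high dimension. Manuscript. Theorem and lemma numbers attributed to WX refer to this version.

Wang, R., Xu, X., 2019. A feasible high dimensional randomization test for the mean vector. Journal of Statistical Planning and Inference 199, 160–178.

Zhao, P., Feng, L., 2026. Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.

Zhao, P., Feng, L., Wang, X., 2026. Cauchy-combined Hettmansperger–Randles location tests in high dimensions. arXiv:2610.04251.
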